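# A Short Proof of Somekh-Baruch's Upper Bound on the Reliability Function of the DMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Somekh-Baruch bounded the reliability function of a discrete memoryless channel with an additive decoding metric, assuming that the channel and the metric form a balanced pair. Her proof partitions lists of codewords using Ramsey theory and a theorem of Komlós. We give a short, elementary proof with two main elements: (i) a single maximization over the subsets of a list, which produces two codewords whose joint type is nearly a mixture of i.i.d. pairs, and (ii) a direct count of the outputs that confuse such codewords. The resulting bound is at least as tight as the original and has explicit remainder terms. In place of balance, it needs only that the zero-error capacity under the given metric be zero, with ties broken uniformly. Under this assumption, it also follows that the expurgated exponent is tight at rate zero.

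## I. Introduction

The reliability function of a discrete memoryless channel (DMC) is the best exponential decay rate of the error probability among codes of a given rate. Under maximum-likelihood (ML) decoding it is known above the critical rate [2], [3]. When the zero-error capacity vanishes, it is also known at rate zero, by the work of Shannon, Gallager and Berlekamp [4]. Between these regimes, only bounds are available for a general channel.

Converse proofs at low rates must find two codewords that are easily confused. For a general channel, the main difficulty is that the joint type of two codewords need not be symmetric. Berlekamp overcame this by a recursive construction [4]. Blinovsky [7] used a Ramsey-theoretic result of Komlós [8] instead. Bondaschi and Dalai [6] completed that approach and used it to repair a bound of Blahut [5]. Bondaschi, Guillén i Fàbregas and Dalai [9] extended it to mismatched decoding, and determined the zero-rate exponent for a class of channel-metric pairs that they called balanced.

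Somekh-Baruch [1] combined these tools with her auxiliary-receiver method [10] to obtain a single-letter bound for balanced pairs at every rate. In this paper we reprove her main theorem using only the method of types, the Cauchy–Schwarz inequality and Carathéodory's theorem. The argument gives somewhat more. It applies whenever the zero-error capacity under the decoding metric is zero, and it has explicit remainders. Moreover, the auxiliary channel disappears from the bound.

Section II fixes the setting, and Section III recalls the bound of [1] and the work related to our argument. The results are stated in Section IV and the main theorem is proved in Section V. Section VI contains closing remarks, and the appendix treats the zero-rate corollary.

## II. Statement of the Problem

Let $W$ be a DMC with finite alphabets $\mathcal X$ and $\mathcal Y$. Let $q:\mathcal X\times\mathcal Y\to\mathbb R\cup\{-\infty\}$ be a decoding metric. As in [1], we assume throughout that
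$$W(y|x)>0\ \Rightarrow\ q(x,y)>-\infty. \tag{1}$$
A codeword is drawn uniformly from a codebook $\mathcal C\subseteq\mathcal X^n$. The decoder maximizes $q(\mathbf x,\mathbf y)=\sum_t q(x_t,y_t)$ over $\mathcal C$ and breaks ties uniformly. Its average error probability is $P_e(\mathcal C)$. ML decoding is the case $q=\log W$. Logarithms are natural.

We write $\hat P_{\mathbf x}$ for the type of $\mathbf x$, and similarly for joint types. The set of types of length $n$ is $\mathcal P_n(\mathcal X)$, and $\mathcal T_n(P)$ is the type class of $P$. Define
$$e_n^q(R,P,W)=\max_{\mathcal C\subseteq\mathcal T_n(P):\ |\mathcal C|\ge e^{nR}}-\frac1n\log P_e(\mathcal C).$$
The reliability function $E^q(R,W)$ is the supremum of $\liminf_n-\frac1n\log P_e(\mathcal C_n)$ over all sequences of codebooks with $|\mathcal C_n|\ge e^{nR}$. The zero-error capacity $C_{0,q}(W)$ is the supremum of the rates achievable with $P_e=0$.

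For $W(y|x)>0$, put
$$g(x,\tilde x,y)=q(\tilde x,y)-q(x,y),\qquad G(x,\tilde x)=\max_{y:\,W(y|x)>0}g(x,\tilde x,y),$$
and let $y^*(x,\tilde x)$ attain the maximum. As shown in [9], $C_{0,q}(W)=0$ implies
$$G(x,\tilde x)+G(\tilde x,x)\ge0\quad\text{for all }x,\tilde x. \tag{2}$$
Indeed, if (2) failed for some pair, all concatenations of the blocks $(x,\tilde x)$ and $(\tilde x,x)$ would form a zero-error code of rate $\frac12\log2$. By (1) we have $G<+\infty$, so (2) makes $G$ finite.

We use three standard facts, in which $\mathcal A$ and $\mathcal B$ are finite alphabets.

**(F1) Counting** [3, Ch. 2]. There are at most $(n+1)^{|\mathcal A|}$ types on $\mathcal A$, and $|\mathcal T_n(P_A)|\le e^{nH(A)}$. Given a joint type $P_{AB}$ and $\mathbf a\in\mathcal T_n(P_A)$, the number of $\mathbf b$ with $\hat P_{\mathbf{ab}}=P_{AB}$ lies between $(n+1)^{-|\mathcal A||\mathcal B|}e^{nH(B|A)}$ and $e^{nH(B|A)}$. If $\hat P_{\mathbf{xy}}=P_{XY}$, then $W^n(\mathbf y|\mathbf x)=e^{-n[H(Y|X)+D(P_{Y|X}\|W|P_X)]}$.

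**(F2) Continuity** [3, Lemma 2.7]. If distributions $P,P'$ on $\mathcal A$ satisfy $\|P-P'\|_1=\theta\le\frac12$, then $|H(P)-H(P')|\le\theta\log(|\mathcal A|/\theta)$. Since entropy is bounded, a distance of $O(\delta)$ with $\delta\le\frac13$ therefore changes it by $O(\delta\log\frac1\delta)$.

**(F3) Rounding.** Given $\mathbf a\in\mathcal A^n$ and a channel $V$ from $\mathcal A$ to $\mathcal B$, there is a $\mathbf b$ with $V(b_t|a_t)>0$ for all $t$ and $\|\hat P_{\mathbf{ab}}-\hat P_{\mathbf a}\times V\|_1\le|\mathcal A||\mathcal B|/n$. To obtain it, round each number $n\hat P_{\mathbf a}(a)V(b|a)$ up or down while preserving the sums over $b$.

## III. Earlier Bounds and Related Work

Fix a finite alphabet $\mathcal Z$. Let $\mathcal Q(P_{XZ})$ be the set of laws of triples $(X,Z,\tilde X)$ in which $(X,Z)\sim P_{XZ}$ and $X,\tilde X$ are conditionally i.i.d. given $(U,Z)$, for some $U$ with at most $|\mathcal X|^2|\mathcal Z|+1$ values.

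Equivalently, $\mathcal Q(P_{XZ})$ consists of the distributions with $(X,Z)$-marginal $P_{XZ}$ that are finite sums
$$Q(x,z,\tilde x)=\sum_k\mathbf 1\{z=z_k\}\,a_k(x)\,a_k(\tilde x),\qquad a_k\ge0. \tag{3}$$
In one direction, take $k=(u,z)$. In the other, normalize the $a_k$ so that (3) becomes a convex combination of distributions. Carathéodory's theorem reduces it to at most $|\mathcal X|^2|\mathcal Z|+1$ terms, and $U$ is the index of the term. Every such $Q$ is symmetric in $x$ and $\tilde x$.

A channel $V(y|x,z,\tilde x)$ is *feasible* for $Q$ if $\mathbb E\,q(\tilde X,Y)\ge\mathbb E\,q(X,Y)$ under $S=Q\times V$. For an auxiliary channel $W_{Z|XY}$, let $W_{YZ|X}=W\times W_{Z|XY}$. The bound of [1] is
$$\overline E^q(R,P,W_{YZ|X})=\min_{\substack{P_{XZ}:\ P_X=P\\ I(X;Z)\le R}}\ \max_{Q\in\mathcal Q(P_{XZ})}\ \min_{V\text{ feasible}}\Big[D(S_{YZ|X}\|W_{YZ|X}|P)+I_S(\tilde X;Y|X,Z)\Big]. \tag{4}$$
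A minimum over an empty set is $+\infty$.

The pair $(W,q)$ is *balanced* [9] if $C_{0,q}(W)=0$ and the following holds whenever (2) is an equality: $q(\tilde x,y)-q(x,y)$ is constant over the outputs that are reachable from $x$ or $\tilde x$ and at which both terms are finite.

The main theorem of [1] states that, for a balanced pair and any $\epsilon>0$, there is a sequence $\epsilon_n\to0$ such that for all large $n$, all $W_{Z|XY}$ and all $P\in\mathcal P_n(\mathcal X)$,
$$e_n^q(R,P,W)\le\overline E^q(R-\epsilon_n,P,W_{YZ|X})+\epsilon. \tag{5}$$

At rate zero, the expurgated bound [11], [12] gives
$$E^q(0^+,W)\ge E_{ex}^q(0^+,W):=\sup_{p}\ \min\big[D(P_{Y|X}\|W|p)+I(\tilde X;Y|X)\big]. \tag{6}$$
Here $X,\tilde X$ are i.i.d. with law $p$, and the minimum is over $P_{Y|X\tilde X}$ with $\mathbb E\,q(\tilde X,Y)\ge\mathbb E\,q(X,Y)$. Equality was proved in [4] for ML decoding with zero-error capacity zero, and in [9] for balanced pairs.

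Several ingredients of our proof have earlier sources. From [1], [10] we take the lists of codewords determined by an auxiliary sequence, and the count showing that short lists are rare. For constant $\mathbf z$, a qualitative form of Lemma 1 underlies the generalized Plotkin bounds of [13], [14], which are proved by Ramsey theory. Our proof of that lemma combines Plotkin's averaging with an energy-increment argument, in the spirit of Berlekamp's construction [4], weak regularity [15] and wringing [16]. We replace the usual iteration by one extremal choice, a familiar device in combinatorics.

## IV. Main Results

### A. The Main Theorem

For a distribution $S$ of $(X,Z,\tilde X,Y)$, define
$$J(S)=D(S_{Y|X}\|W|S_X)+I_S(\tilde X;Y|X,Z).$$
Then set
$$F(Q)=\min_{V\text{ feasible}}J(Q\times V),\qquad E_*^q(R,P,W)=\inf_{\substack{P_{XZ}:\ P_X=P\\ I(X;Z)\le R}}\ \sup_{Q\in\mathcal Q(P_{XZ})}F(Q).$$

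**Theorem 1.** *Assume (1) and $C_{0,q}(W)=0$, and let $\mathcal Z$ be finite. There is a constant $c=c(W,q,|\mathcal Z|)$ such that for all $n\ge3$, $\delta\in[\frac1n,\frac13]$, $R>0$ and $P\in\mathcal P_n(\mathcal X)$,*
$$e_n^q(R,P,W)\le E_*^q(R-\epsilon_n,P,W)+c\,\delta\log\frac1\delta,\qquad\text{where }\ \epsilon_n=\frac{\delta^{-2}+c\log n}{n}. \tag{7}$$

For example, $\delta=n^{-1/3}$ makes both remainders $O(n^{-1/3}\log n)$.

**Proof outline.** Group the codewords into lists according to their joint type with a sequence $\mathbf z$. Every large set of codewords in a list contains two whose joint type with $\mathbf z$ is close to $\mathcal Q(P_{XZ})$ (Lemmas 1 and 2). One of the two can be mistaken for the other at a cost of about $F(Q)$ (Lemma 3). So each list has few members without such a competitor, and counting error events gives (7).

### B. Comparison with Earlier Results

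**Corollary 1** (the main theorem of [1]). *Under the assumptions of Theorem 1, and in particular for every balanced pair, (5) holds with $\epsilon_n=(c+1)\frac{\log n}{n}$. The required size of $n$ depends only on $W$, $q$, $|\mathcal Z|$ and $\epsilon$.*

*Proof.* Since $D(S_{Y|X}\|W|P)\le D(S_{YZ|X}\|W_{YZ|X}|P)$, we have $E_*^q\le\overline E^q$ for every $W_{Z|XY}$. Apply Theorem 1 with $\delta=(\log n)^{-1/2}$. ∎

**Corollary 2.** *Assume (1) and $C_{0,q}(W)=0$. Then $E^q(0^+,W)=E_{ex}^q(0^+,W)$.*

The proof is in the appendix. Both corollaries cover pairs that are not balanced. One such pair has $\mathcal X=\{0,1\}$, $Y$ uniform on $\{x,x+1\}$ given $X=x$, and $q(x,y)=xy$.

## V. Proof of Theorem 1

Constants implied by $O(\cdot)$ depend only on $W$, $q$ and $|\mathcal Z|$. We fix $n\ge3$ and $\delta\in[\frac1n,\frac13]$.

### A. Finding Two Codewords

**Lemma 1.** *Let $\mathbf z\in\mathcal Z^n$. Let $\mathcal L\subseteq\mathcal X^n$ contain more than $e^{1/\delta^2}$ sequences, all having the same joint type $P'_{XZ}$ with $\mathbf z$. Then there are distinct $\mathbf x,\tilde{\mathbf x}\in\mathcal L$ and $Q'\in\mathcal Q(P'_{XZ})$ such that*
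$$\|\hat P_{\mathbf x\mathbf z\tilde{\mathbf x}}-Q'\|_1\le4|\mathcal X|^2|\mathcal Z|\,\delta.$$

*Proof.* Give the real functions on $\{1,\dots,n\}\times\mathcal X$ the Euclidean norm $\|v\|_2^2=\frac1n\sum_{t,x}v(t,x)^2$. Represent $\mathbf x$ by the unit vector $v_{\mathbf x}(t,x)=\mathbf 1\{x_t=x\}$. For nonempty $\mathcal S\subseteq\mathcal L$, let $m_{\mathcal S}$ be the average of $v_{\mathbf x}$ over $\mathcal S$. Choose $\mathcal S$ to maximize
$$\Phi(\mathcal S)=\|m_{\mathcal S}\|_2^2+\delta^2\log|\mathcal S|,$$
and write $m=m_{\mathcal S}$. Singletons have $\Phi=1$, whereas $\Phi(\mathcal L)>1$. Hence $|\mathcal S|\ge2$.

Let $\mathbf X,\tilde{\mathbf X}$ be independent and uniform on $\mathcal S$. We claim that every linear functional $f$ of norm at most one satisfies
$$\mathbb E\,|f(v_{\mathbf X}-m)|\le\delta. \tag{8}$$
Split $\mathcal S$ into at most two nonempty parts $\mathcal S_i$, according to whether $f(v_{\mathbf x}-m)\ge0$. Let $\alpha_i=|\mathcal S_i|/|\mathcal S|$ and $m_i=m_{\mathcal S_i}$. Since $m=\sum_i\alpha_im_i$ and $\Phi(\mathcal S_i)\le\Phi(\mathcal S)$,
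$$\sum_i\alpha_i\|m_i-m\|_2^2=\sum_i\alpha_i\big(\|m_i\|_2^2-\|m\|_2^2\big)\le\delta^2\sum_i\alpha_i\log\frac1{\alpha_i}\le\delta^2.$$
The sign of $f(v_{\mathbf x}-m)$ is constant on each part, so
$$\mathbb E\,|f(v_{\mathbf X}-m)|=\sum_i\alpha_i|f(m_i-m)|\le\sum_i\alpha_i\|m_i-m\|_2\le\delta.$$
This proves (8).

Now define
$$Q'(x,z,\tilde x)=\frac1n\sum_{t:\,z_t=z}m(t,x)\,m(t,\tilde x).$$
This has the form (3). Its $(X,Z)$-marginal is the average of $\hat P_{\mathbf{xz}}$ over $\mathcal S$, which is $P'_{XZ}$. Thus $Q'\in\mathcal Q(P'_{XZ})$.

Fix $(x,z,\tilde x)$ and let $B(v,w)=\frac1n\sum_{t:\,z_t=z}v(t,x)w(t,\tilde x)$. By Cauchy–Schwarz, $|B(v,w)|\le\|v\|_2\|w\|_2$. Furthermore,
$$\hat P_{\mathbf X\mathbf z\tilde{\mathbf X}}(x,z,\tilde x)-Q'(x,z,\tilde x)=B(v_{\mathbf X}-m,\,v_{\tilde{\mathbf X}})+B(m,\,v_{\tilde{\mathbf X}}-m).$$
By (8), each term on the right has expected absolute value at most $\delta$. For the first we condition on $\tilde{\mathbf X}$, and for the second we use $\|m\|_2\le1$. Summing over $(x,z,\tilde x)$ gives
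$$\mathbb E\,\|\hat P_{\mathbf X\mathbf z\tilde{\mathbf X}}-Q'\|_1\le2|\mathcal X|^2|\mathcal Z|\,\delta.$$
Since $\Pr(\mathbf X\ne\tilde{\mathbf X})\ge\frac12$, some distinct pair has distance at most twice this bound. ∎

The distribution $P_{XZ}$ in the theorem need not be a type. The next lemma corrects for this.

**Lemma 2.** *For any $P_{XZ}$, $P'_{XZ}$ and $Q'\in\mathcal Q(P'_{XZ})$, there is a $Q\in\mathcal Q(P_{XZ})$ with $\|Q-Q'\|_1\le2\|P_{XZ}-P'_{XZ}\|_1$.*

*Proof.* Let $\theta=\min\{1,P_{XZ}/P'_{XZ}\}$, with $\theta=1$ where $P'_{XZ}=0$. Put
$$Q^\circ(x,z,\tilde x)=\theta(x,z)\,\theta(\tilde x,z)\,Q'(x,z,\tilde x).$$
Then $Q^\circ$ has the form (3), $Q^\circ\le Q'$, and $Q^\circ_{XZ}\le P_{XZ}$. Using $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$ and the symmetry of $Q'$, the mass removed is at most
$$2\sum_{x,z}\big(1-\theta(x,z)\big)P'_{XZ}(x,z)=\|P_{XZ}-P'_{XZ}\|_1.$$
Restore the same total mass by adding $P_{XZ}(x,z)-Q^\circ_{XZ}(x,z)$ at each diagonal point $(x,z,x)$. The result $Q$ has the form (3) and marginal $P_{XZ}$. ∎

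### B. Finding an Output That Confuses Them

**Lemma 3.** *Assume (1) and (2). Let $Q\in\mathcal Q(P_{XZ})$ and $\|\hat P_{\mathbf x\mathbf z\tilde{\mathbf x}}-Q\|_1\le6|\mathcal X|^2|\mathcal Z|\,\delta$. Then, possibly after exchanging $\mathbf x$ and $\tilde{\mathbf x}$, there is a $\mathbf y\in\mathcal Y^n$ with*
$$q(\tilde{\mathbf x},\mathbf y)\ge q(\mathbf x,\mathbf y)\qquad\text{and}\qquad J(\hat P_{\mathbf x\mathbf z\tilde{\mathbf x}\mathbf y})\le F(Q)+c_1\delta\log\frac1\delta,$$
*where $c_1$ depends only on $W$, $q$ and $|\mathcal Z|$.*

*Proof.* By (2), we can order the two sequences so that
$$\sum_tG(x_t,\tilde x_t)\ge0. \tag{9}$$
The hypothesis is unaffected, because $Q$ is symmetric.

Call $(x,\tilde x,y)$ *admissible* if $W(y|x)>0$ and $q(\tilde x,y)>-\infty$. The function $g$ is bounded on admissible triples, and $(x,\tilde x,y^*(x,\tilde x))$ is always admissible. For $S$ supported on admissible triples,
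$$J(S)=-\mathbb E\log W(Y|X)-H(Y|X)+H(Y|X,Z)-H(Y|X,Z,\tilde X). \tag{10}$$
The choice $Y=y^*(X,\tilde X)$ is feasible for $Q$, by (2) and symmetry. Moreover, any feasible $V$ with $J(Q\times V)<\infty$ makes $Q\times V$ supported on admissible triples. By compactness, $F(Q)$ is finite and attained by some $V$. Where $Q(x,z,\tilde x)=0$, let $V$ output $y^*(x,\tilde x)$. Then $V$ produces only admissible triples.

Apply (F3) to $(\mathbf x,\mathbf z,\tilde{\mathbf x})$ and $V$. Since $\frac1n\le\delta$, we obtain a $\mathbf y$ for which every $(x_t,\tilde x_t,y_t)$ is admissible and
$$\|\hat P_{\mathbf x\mathbf z\tilde{\mathbf x}\mathbf y}-Q\times V\|_1=O(\delta). \tag{11}$$
Since $\mathbb E\,g\ge0$ under $Q\times V$, it follows that $\sum_tg(x_t,\tilde x_t,y_t)\ge-O(n\delta)$.

As long as this sum is negative, (9) provides an index $t$ with $g(x_t,\tilde x_t,y_t)<G(x_t,\tilde x_t)$. Replace $y_t$ by $y^*(x_t,\tilde x_t)$. Each replacement raises the sum by at least the smallest positive value of $G-g$, which depends only on $W$ and $q$. After $O(n\delta)$ replacements the sum is therefore nonnegative, that is, $q(\tilde{\mathbf x},\mathbf y)\ge q(\mathbf x,\mathbf y)$.

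The replacements preserve admissibility and move the joint type by $O(\delta)$, so (11) still holds. The bound on $J$ follows from (10) and (F2). ∎

### C. Counting the Errors

Fix $\mathcal C\subseteq\mathcal T_n(P)$ with $|\mathcal C|\ge e^{nR}$. Fix also $P_{XZ}$ with $P_X=P$ and $I(P_{XZ})\le R-\epsilon_n$; if there is none, (7) is trivial. Put
$$E=\sup_{Q\in\mathcal Q(P_{XZ})}F(Q).$$
By (F3), there is a joint type $P'_{XZ}$ with $P'_X=P$ and $\|P'_{XZ}-P_{XZ}\|_1\le|\mathcal X||\mathcal Z|/n$. By (F2), $I(P'_{XZ})\le R-\epsilon_n+O(\frac{\log n}n)$. Let
$$\mathcal D=\{(\mathbf x,\mathbf z)\in\mathcal C\times\mathcal Z^n:\ \hat P_{\mathbf{xz}}=P'_{XZ}\}.$$
By (F1), $|\mathcal D|\ge|\mathcal C|\,e^{nH(Z|X)-O(\log n)}$, where entropies of $(X,Z)$ refer to $P'_{XZ}$.

Call $(\mathbf x,\mathbf z)\in\mathcal D$ *confusable* if it has a *witness*: a codeword $\tilde{\mathbf x}\in\mathcal C\setminus\{\mathbf x\}$ and an output $\mathbf y$ such that
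$$q(\tilde{\mathbf x},\mathbf y)\ge q(\mathbf x,\mathbf y),\qquad J(\hat P_{\mathbf x\mathbf z\tilde{\mathbf x}\mathbf y})\le E+c_1\delta\log\frac1\delta. \tag{12}$$

For each $\mathbf z$, at most $e^{1/\delta^2}$ pairs $(\mathbf x,\mathbf z)\in\mathcal D$ are not confusable. Otherwise, apply Lemma 1 to the set of their codewords, followed by Lemma 2. This gives two of those codewords and a $Q\in\mathcal Q(P_{XZ})$ satisfying the hypothesis of Lemma 3. That lemma then supplies a witness for one of them, a contradiction.

At most $e^{nH(Z)}$ sequences $\mathbf z$ occur in $\mathcal D$. The fraction of $\mathcal D$ that is not confusable is therefore at most
$$\exp\{\delta^{-2}+nI(P'_{XZ})-nR+O(\log n)\}\le\exp\{-c\log n+O(\log n)\}.$$
The implied constant does not depend on $c$, so this fraction is at most $\frac12$ when $c$ is large enough.

Choose one witness for each confusable pair. There are only polynomially many joint types, so a single type $S=\hat P_{\mathbf x\mathbf z\tilde{\mathbf x}\mathbf y}$ is shared by at least $|\mathcal C|\,e^{nH(Z|X)-O(\log n)}$ pairs. From now on all information quantities refer to $S$, whose $(X,Z)$-marginal is $P'_{XZ}$.

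For each of these pairs, keep its $\tilde{\mathbf x}$ and let $\mathbf y$ range over all sequences that complete the joint type $S$. There are at least $e^{nH(Y|X,Z,\tilde X)-O(\log n)}$ such sequences. All of them satisfy (12), which depends only on the joint type.

Let $\mathcal E$ be the set of pairs $(\mathbf x,\mathbf y)$ obtained in this way. Each arises from at most $e^{nH(Z|X,Y)}$ sequences $\mathbf z$. Using $H(Z|X)-H(Z|X,Y)=H(Y|X)-H(Y|X,Z)$, we get
$$
\begin{aligned}
|\mathcal E|&\ge|\mathcal C|\,e^{n[H(Z|X)+H(Y|X,Z,\tilde X)-H(Z|X,Y)]-O(\log n)}\\
&=|\mathcal C|\,e^{n[H(Y|X)-I(\tilde X;Y|X,Z)]-O(\log n)}.
\end{aligned}
$$

If $(\mathbf x,\mathbf y)\in\mathcal E$ is the transmitted and received pair, another codeword scores at least as well as $\mathbf x$. The decoder then errs with probability at least $\frac12$. Hence, by (F1),
$$P_e(\mathcal C)\ge\frac{|\mathcal E|}{2|\mathcal C|}\,e^{-n[H(Y|X)+D(S_{Y|X}\|W|P)]}\ge e^{-nJ(S)-O(\log n)}.$$
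Finally, $\frac{\log n}n\le\delta\log\frac1\delta$ because $\frac1n\le\delta\le\frac13$. Together with (12), this yields
$$-\frac1n\log P_e(\mathcal C)\le E+O\Big(\delta\log\frac1\delta\Big).$$
Enlarging $c$ if necessary, and taking the infimum over $P_{XZ}$ and the maximum over $\mathcal C$, proves (7). ∎

## VI. Concluding Remarks

The proof in [1] perturbs the auxiliary channel, partitions each list into nearly symmetric sub-lists, and passes to a dual form of the pairwise exponent. It also needs continuity estimates for the optimized exponents. These steps are avoided here for three reasons.

First, an upper bound on the number of codewords without a competitor requires only one good pair in each large set. Second, $\mathbf z$ serves only as a counting device, so no uniformity over auxiliary channels has to be established. Third, the metric constraint is restored by changing a few output symbols, which requires (2) but not balance.

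We have not determined whether $E_*^q$ can be strictly smaller than $\inf_{W_{Z|XY}}\overline E^q$, or whether the remainders in (7) are of the best possible order.

## Appendix: Proof of Corollary 2

In view of (6), only the upper bound is needed. Take $|\mathcal Z|=1$ and omit $Z$. Then $E_{ex}^q(0^+,W)=\sup_pF(p\times p)$ and
$$J(Q\times V)=D(Q\times V\,\|\,Q\times W),\qquad\text{where }(Q\times W)(x,\tilde x,y)=Q(x,\tilde x)W(y|x).$$
By (3), every $Q\in\mathcal Q(P)$ is a convex combination $\sum_k\lambda_k\,p_k\times p_k$. Let $S_k$ be a joint distribution attaining $F(p_k\times p_k)$. The mixture $\sum_k\lambda_kS_k$ has marginal $Q$ and satisfies the feasibility constraint. Joint convexity of divergence gives
$$F(Q)\le\sum_k\lambda_kF(p_k\times p_k)\le E_{ex}^q(0^+,W).$$
Theorem 1 with $\delta=n^{-1/3}$ now shows that, for each $R>0$,
$$e_n^q(R/2,P,W)\le E_{ex}^q(0^+,W)+o(1)$$
uniformly in $P$.

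Any code of rate at least $R$ has a constant-composition subcode containing at least a fraction $(n+1)^{-|\mathcal X|}$ of its codewords. For large $n$, this subcode has rate at least $R/2$. Deleting codewords cannot increase the error probability of a remaining one, so the subcode's average error probability is at most $(n+1)^{|\mathcal X|}$ times that of the code. Hence $E^q(R,W)\le E_{ex}^q(0^+,W)$ for every $R>0$. ∎
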